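# On the frequentist coverage of Bayesian credible sets when the restricted parameter is not the one of interest

Claude

*Autonomous unpublished manuscript*

**Summary**

For a lower bounded parameter with a symmetric unimodal pivot, the HPD interval of credibility $1-\alpha$ under the truncated non-informative prior has frequentist coverage at least $\frac{1-\alpha}{1+\alpha}$. We ask what the same prior guarantees for another parametric function, or for a future observation. For log-concave pivots, symmetric or not, we find the best possible lower bound on HPD coverage, at every level. For every symmetric log-concave pivot it lies strictly below $\frac{1-\alpha}{1+\alpha}$, and it is approached as the target tends to the restricted parameter itself. In normal models the bound holds for HPD regions of any dimension and is about $0.76$ at credibility $0.95$. There the minimal coverage occurs on the boundary, and for a real target at any fixed correlation other than $0$ and $\pm1$ the maximal non-coverage is of order $\alpha\log(1/\alpha)$, with an explicit constant. We also give credible sets which retain the classical guarantees.

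## 1. Introduction

Truncating a non-informative prior onto a restricted parameter space destroys the exact agreement between credibility and coverage, but the damage is known to be limited. For a nonnegative normal mean, Roe and Woodroofe (2000) and Zhang and Woodroofe (2003) bounded the coverage of the highest posterior density (HPD) interval below by $\frac{1-\alpha}{1+\alpha}$. Marchand and Strawderman (2006) extended this to a constraint $\tau(\theta)\ge0$ with a symmetric unimodal pivot. Marchand et al. (2008) obtained $1-\frac{3\alpha}{2}$ for symmetric log-concave location models and $\alpha<1/3$. Marchand and Strawderman (MS 2013) dispensed with symmetry by means of a *spending function*, which divides the excluded posterior probability between the two tails. Ghashim et al. (2016) obtained the bound $1-\frac{3\alpha}{2}$ for classes of such intervals, and Duisters and Schmidt-Hieber (2020) studied priors which exclude a neighbourhood of zero.

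All of these results concern intervals for the restricted quantity itself. Yet in the multiparameter examples of MS (2013) the constraint also carries information about other quantities. Consider the basic examples:

(i) $X\sim N_2(\theta,\Sigma)$ with $\theta_1\ge\theta_2$, where an interval is wanted for $\theta_1$;

(ii) $X\sim f_0(x-\theta)$ with $\theta\ge0$, where an interval is wanted for a future $Y\sim f_1(y-\theta)$.

In (i), let $\rho$ be the correlation between $X_1$ and $X_1-X_2$. The HPD interval is exact when $\rho=0$, and the above bounds apply when $|\rho|=1$. One might expect those bounds to hold in between. They do not.

Our main result identifies what replaces them. If the pivot for $\tau(\theta)$ has a log-concave density $g$ with survival function $\bar G$, the best lower bound on HPD coverage is

$$
B_g(\alpha)=\int_{-\infty}^{\infty}\{g(c)-g(c^*)\}_+\,dc,\qquad\text{where }\ \bar G(c^*)=\alpha\,\bar G(c). \tag{1}
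$$

Frequentist intervals exploiting sign restrictions on nuisance parameters are given by Ketz and McCloskey (2021). Skew-normal laws like the posterior in (i) appear in the work of Lee et al. (2026) on boundary constrained parameters. We know of no earlier lower bound on HPD coverage in problems (i) and (ii).

MS (2013) bound coverage by placing a fixed confidence interval inside the credible interval. We borrow that device for Theorem 3. The proof of (1) rests instead on an integration by parts identity, in the spirit of Stein (1981), whose boundary term vanishes for HPD sets.

Section 2 contains the assumptions and Section 3 two properties of HPD sets. The coverage results are in Section 4, and Section 5 gives applications.

## 2. Definitions and preliminary results

### 2.1. Assumptions, pivots and prior

We observe $X$, whose law depends on $\theta$, and we know that $\tau=\tau(\theta)\ge0$. The target $\eta\in\mathbb R^d$ is a function of $\theta$ or a future observation. The prior is $\pi_0=\pi_H\,\mathbb I_{[0,\infty)}(\tau(\theta))$, where $\pi_H$ is the right Haar measure of the unrestricted problem. We write $\phi,\Phi$ for the standard normal density and cdf, $\bar\Phi=1-\Phi$, and $e_1=(1,0,\dots,0)'$.

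**Assumption 1.** There are statistics $a(X)$ and $\hat\eta(X)$ such that
$$V=\tau(\theta)-a(X),\qquad T=\eta-\hat\eta(X)$$
satisfy the following.

(a) The pair $(V,T)$ has one and the same law given any $\theta$ and, under $\pi_H$, given any $X=x$.

(b) $T=Ve_1+W$, with $W$ independent of $V$.

(c) $V$ has density $g$ and $W$ has density $q(w)=q_1(w_1)\prod_{j=2}^d\phi(w_j)$, where $g$ and $q_1$ are positive and log-concave on $\mathbb R$.

Part (a) is the property of Haar priors on which MS (2013) build. It holds in any location model with the flat prior. The main case is $d=1$; the extra coordinates accommodate regions in normal models.

Put $c=c(x)=-a(x)$. The constraint reads $V\ge c$, so the posterior law of $(V,T)$ under $\pi_0$ is the pivotal law conditioned on $V\ge c$. The posterior density of $T$ is thus $h_c/\bar G(c)$, where
$$
h_c(t)=\int_c^\infty g(v)\,q(t-ve_1)\,dv .
$$

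**Lemma 1.** *Under Assumption 1:*

*(a) $h_c(t)$ is positive and continuously differentiable in $(c,t)$, with*
$$
\frac{\partial h_c}{\partial t_1}(t)=g(c)q(t-ce_1)+\int_c^\infty g'(v)\,q(t-ve_1)\,dv; \tag{2}
$$

*(b) $h_c$ is log-concave and has exactly one critical point;*

*(c) for $\tau>0$, the functions*
$$
\omega_{c,\tau}(t)=1-\frac{h_{c+\tau}(t)}{h_c(t)},\qquad \lambda_c(t)=-\frac{\partial}{\partial c}\log h_c(t)
$$
*depend only on $t_1$ and are nonincreasing.*

**Proof.** The coordinates $t_2,\dots,t_d$ factor out, so we take $d=1$.

(a) Both $g$ and $q$ are bounded and locally Lipschitz, vanish at infinity, and have integrable derivatives. Differentiating the convolution and integrating by parts gives (2). Its right side is continuous in $(c,t)$, as is $\partial h_c/\partial c=-g(c)q(t-c)$.

(b) Convolution preserves log-concavity (Prékopa, 1973), and $h_c$ has a maximum. Let $w_0$ be the largest mode of $q$, so that, almost everywhere, $q'\ge0$ to its left and $q'<0$ to its right. Suppose that
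$$h_c'(t)=\int_{-\infty}^{t-c}g(t-w)q'(w)\,dw$$
vanishes at two points $t<\tilde t$. Then necessarily $w_0<t-c$. By log-concavity of $g$, the function $R(w)=\mathbb I(w<t-c)\,g(t-w)/g(\tilde t-w)$ is nonincreasing. Now
$$
0=h_c'(t)-R(w_0)h_c'(\tilde t)=\int_{-\infty}^{\tilde t-c}\{R(w)-R(w_0)\}\,g(\tilde t-w)\,q'(w)\,dw .
$$
The integrand is a.e. nonnegative, and a.e. positive on $(t-c,\tilde t-c)$. This is a contradiction.

(c) For $t<\tilde t$, the ratio $q(\tilde t-v)/q(t-v)$ is nondecreasing in $v$. So the law of $V$ given $V\ge c$ and $T=t$ increases stochastically with $t$. Hence $\omega_{c,\tau}(t)=P(V<c+\tau\mid V\ge c,T=t)$ is nonincreasing, and so is $\lambda_c=\lim_{\tau\downarrow0}\omega_{c,\tau}/\tau$. $\square$

### 2.2. The HPD set and its coverage

By Lemma 1, the HPD set of credibility $1-\alpha$ is $\hat\eta(x)+A_{c(x)}$, where
$$A_c=\{t:h_c(t)\ge k(c)\}$$
for a unique $k(c)\in(0,\max h_c)$. The set $A_c$ is compact and convex, and $\nabla h_c\ne0$ on its boundary. Define
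$$m(c,v)=g(v)\,P(T\in A_c\mid V=v),$$
so that $0\le m(c,v)\le g(v)$. The credibility requirement is
$$
\int_{A_c}h_c(t)\,dt=\int_c^\infty m(c,v)\,dv=(1-\alpha)\,\bar G(c). \tag{3}
$$
In repeated sampling $c(X)=V-\tau$, so the frequentist coverage is
$$
C(\tau)=P(T\in A_{V-\tau})=\int_{-\infty}^\infty m(c,c+\tau)\,dc. \tag{4}
$$

### 2.3. Checklist

- $1-\alpha$: credibility, with $\alpha\in(0,1)$
- $V$ and $T=Ve_1+W$: pivots for the restricted parameter and for the target
- $g,G,\bar G$: density, cdf and survival function of $V$
- $\zeta=-g'/g$: score of $V$, nondecreasing (we use right derivatives)
- $c^*$: solution of $\bar G(c^*)=\alpha\bar G(c)$
- $A_c$: HPD set for $T$ given $V\ge c$
- $C(\tau)$: frequentist coverage of the HPD set

## 3. HPD credible sets: representations and properties

The first lemma controls the integrand of (4) on the boundary $\tau=0$.

**Lemma 2.** *Under Assumption 1, for all $c$,*
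$$
m(c,c)=\int_c^\infty\zeta(v)\,m(c,v)\,dv\ \ge\ g(c)-g(c^*). \tag{5}
$$

**Proof.** A line parallel to $e_1$ which meets $A_c$ does so in a segment, and $h_c=k(c)$ at both ends. Therefore $\int_{A_c}\partial h_c/\partial t_1\,dt=0$. Integrating (2) over $A_c$ now gives the equality.

The inequality is a Neyman–Pearson argument. By (3), the function $m(c,v)-g(v)\mathbb I(v\le c^*)$ integrates to zero over $[c,\infty)$. It is nonpositive for $v\le c^*$ and nonnegative for $v>c^*$. Its product with $\zeta(v)-\zeta(c^*)$ is thus nonnegative, and
$$
\int_c^\infty\zeta(v)m(c,v)\,dv\ge\int_c^{c^*}\zeta(v)g(v)\,dv=g(c)-g(c^*).\qquad\square
$$

The second lemma carries information from the boundary to the whole parameter space.

**Lemma 3.** *Under Assumption 1, for all $\tau\ge0$,*
$$
C(\tau)\ge\int_{-\infty}^\infty\min\{m(c,c),\,(1-\alpha)g(c)\}\,dc .
$$

**Proof.** The case $\tau=0$ follows from (4), so let $\tau>0$. On $\partial A_c$ define the finite measure $d\nu_c=dS/\|\nabla\log h_c\|$, where $dS$ is surface measure (counting measure if $d=1$).

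We use the Leibniz rule for a domain bounded by a regular level set. It applies because the sets $\{h_c\ge k\}$ are bounded locally uniformly in $(c,k)$ and, for $0<k<\max h_c$, have no critical point on their boundary. It shows that $\int_{\{h_c\ge k\}}h_c$ is continuously differentiable in $(c,k)$, with a negative derivative in $k$. By (3) and the implicit function theorem, $k(c)$ is continuously differentiable. Writing $A_c=\{\log h_c-\log k(c)\ge0\}$, we then have, for any continuously differentiable $f$,
$$
\frac{d}{dc}\int_{A_c}f(c,t)\,dt=\int_{A_c}\frac{\partial f}{\partial c}\,dt-\int_{\partial A_c}f\,\xi_c\,d\nu_c,
\qquad \xi_c(t)=\lambda_c(t)+\frac{k'(c)}{k(c)}. \tag{6}
$$

Take first $f=h_c$, which equals $k(c)$ on $\partial A_c$. With (3), this gives
$$
k(c)\int\xi_c\,d\nu_c=(1-\alpha)g(c)-m(c,c). \tag{7}
$$
Take next $f=h_c-h_{c+\tau}$, which equals $k(c)\,\omega_{c,\tau}$ on $\partial A_c$. Its integral over $A_c$ is $D(c)=P(T\in A_c,\ c\le V<c+\tau)$, and
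$$
D'(c)=m(c,c+\tau)-m(c,c)-k(c)\int\omega_{c,\tau}\,\xi_c\,d\nu_c. \tag{8}
$$

By Lemma 1(c), $\omega_{c,\tau}$ and $\xi_c$ are both nonincreasing functions of $t_1$. Chebyshev's covariance inequality yields
$$\int\omega_{c,\tau}\,\xi_c\,d\nu_c\ge\bar\omega\int\xi_c\,d\nu_c,$$
where $\bar\omega\in[0,1]$ is the $\nu_c$-average of $\omega_{c,\tau}$. From (7) and (8),
$$
\begin{aligned}
m(c,c+\tau)&\ge D'(c)+(1-\bar\omega)\,m(c,c)+\bar\omega\,(1-\alpha)g(c)\\
&\ge D'(c)+\min\{m(c,c),(1-\alpha)g(c)\}.
\end{aligned}
$$
Integrate over $[-n,n]$ and let $n\to\infty$. Since $0\le D(c)\le P(c\le V<c+\tau)\to0$ as $|c|\to\infty$, the result follows from (4). $\square$

## 4. Frequentist coverage properties

### 4.1. The sharp lower bound

**Theorem 1.** *Under Assumption 1, for every $\alpha\in(0,1)$:*

*(a) $C(\tau)\ge B_g(\alpha)$ for all $\tau\ge0$, whatever $d$ and $q_1$;*

*(b) the bound is best possible for each $g$. More precisely, if $d=1$ and $W=\epsilon W_0$, where $W_0$ has any fixed positive log-concave density, then $C(0)\to B_g(\alpha)$ as $\epsilon\downarrow0$.*

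**Proof.** (a) A log-concave density has a nondecreasing hazard rate $g/\bar G$. Since $c^*>c$,
$$
g(c^*)\ge\alpha\,g(c). \tag{9}
$$
Hence $(1-\alpha)g(c)\ge\{g(c)-g(c^*)\}_+$. By Lemma 2, the same lower bound holds for $m(c,c)$. Now apply Lemma 3.

(b) Fix $c$, and write $A_c=[l_\epsilon,u_\epsilon]$ and $m=m_\epsilon$. Choose a sequence $\epsilon\to0$ along which $m_\epsilon(c,c)$ tends to its upper limit, and $l_\epsilon\to l$, $u_\epsilon\to u$ in $[-\infty,\infty]$. Then $m_\epsilon(c,v)\to g(v)\mathbb I_{(l,u)}(v)$ for $v\notin\{l,u\}$.

If $l>c$, this gives $m_\epsilon(c,c)\to0$. If $l\le c$, passing to the limit in (3) shows that $u=c^*$. The equality in (5), with domination by $|g'|$, then gives $m_\epsilon(c,c)\to g(c)-g(c^*)$.

In both cases $\limsup m_\epsilon(c,c)\le\{g(c)-g(c^*)\}_+$. With Lemma 2, it follows that $m_\epsilon(c,c)\to\{g(c)-g(c^*)\}_+$. Since $m_\epsilon(c,c)\le g(c)$, dominated convergence in (4) completes the proof. $\square$

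**Corollary 1.** *If $g$ is symmetric about $0$ and $y_0=G^{-1}(\frac1{1+\alpha})$, then for every $\alpha\in(0,1)$,*
$$
B_g(\alpha)=\frac1{1+\alpha}-\int_{-y_0}^\infty g(c^*)\,dc\ <\ \frac{1-\alpha}{1+\alpha}. \tag{10}
$$

**Proof.** The sum $c+c^*$ is increasing in $c$ and vanishes at $c=-y_0$. Since $c^*>c$, we have $|c^*|\ge|c|$ exactly when $c\ge-y_0$. The equality follows by symmetry and unimodality, because $\bar G(-y_0)=\frac1{1+\alpha}$. Inequality (9) is strict near $c=-y_0$, where $g(c^*)/g(c)$ is near $1$. So the integral in (10) exceeds $\frac\alpha{1+\alpha}$. $\square$

**Remark 1.** When $W=0$, the target is $\tau$ itself, and in the symmetric case the boundary coverage is $\frac1{1+\alpha}$ (MS 2013, Theorem 1). The integral in (10) is therefore the size of a discontinuity at $W=0$.

Its source is the following. For $c>-y_0$, the classical HPD interval starts at the jump of the posterior density. An arbitrarily small $W$ turns this jump into a steep ramp shaped like the cdf of $W$. The HPD rule cuts the ramp at the fraction $g(c^*)/g(c)$ of its height. When $\tau=0$, this same fraction is the probability that the target falls below the cut, however narrow the ramp.

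**Example 1.** The substitution $p=\bar G(c)$ in (10) gives
$$
B_{\rm logistic}(\alpha)=(1-\alpha)\Big\{1-\alpha\log\frac{1+\alpha}{\alpha}\Big\},\qquad
B_{\rm Laplace}(\alpha)=1-\alpha-\alpha\log\frac{1+\alpha}{2\alpha}.
$$
Rounded values follow. The normal column is a numerical quadrature of (10).

| $1-\alpha$ | $\frac{1-\alpha}{1+\alpha}$ | Laplace | logistic | normal |
|---|---|---|---|---|
| 0.90 | 0.818 | 0.730 | 0.684 | 0.631 |
| 0.95 | 0.905 | 0.832 | 0.805 | 0.761 |
| 0.99 | 0.980 | 0.951 | 0.944 | 0.925 |

### 4.2. Normal models with a fixed correlation

The failure of the classical bounds is not confined to the limit in Theorem 1(b).

**Theorem 2.** *Under Assumption 1, let $V\sim N(0,1)$ and let $W_1$ be centred normal. Put $\rho={\rm Corr}(V,T_1)\in(0,1)$ and $\sigma=\sqrt{1-\rho^2}$.*

*(a) For all $d$ and $\alpha$, $\ \min_{\tau\ge0}C(\tau)=C(0)<1-\alpha$.*

*(b) For $d=1$ and fixed $\rho$, we have $1-C(0)\sim2K(\rho)\,\alpha\log(1/\alpha)$ as $\alpha\to0$, where*
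$$
K(\rho)=\int_0^\rho\frac{\rho\sqrt{1-s^2}-\sigma s}{\sqrt{1-s^2}+\sigma}\,ds
=1-\sigma-\rho\sigma\arcsin\rho+\sigma^2\log\frac{1+\sigma}{2\sigma^2}>0 .
$$
*In particular, no bound $C\ge1-\kappa\alpha$ with a constant $\kappa$ holds at all levels.*

**Proof.** Rescale $T_1$ to have unit variance, which changes neither $m$ nor $C$. For $d=1$,
$$h_c(t)=\phi(t)\,\Phi\Big(\frac{\rho t-c}{\sigma}\Big),$$
and for $d>1$ this function of $t_1$ is multiplied by $\prod_{j\ge2}\phi(t_j)$. If $p(v,t)$ is the joint density of $(V,T)$, then $\partial h_c/\partial t_1=-t_1h_c+\rho\,p(c,t)$. Integrating over $A_c$, as in Lemma 2, and over $\mathbb R^d$, we obtain
$$
\rho\,m(c,c)=\int_{A_c}t_1h_c(t)\,dt,\qquad \rho\,\phi(c)=\int_{\mathbb R^d}t_1h_c(t)\,dt. \tag{11}
$$
The normal hazard rate $H=\phi/\bar\Phi$ satisfies $0<H'<1$ and $H''>0$ (Sampford, 1953). For $d=1$ and $\psi=\log h_c$, we have $\psi'(t)=-t+\frac\rho\sigma H(\frac{c-\rho t}\sigma)$. Thus $\psi'$ is strictly convex and $-\sigma^{-2}\le\psi''\le-1$.

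(a) First let $d=1$. Let $L(y)$ and $M(y)$ be the length and midpoint of $[l,u]=\{h_c\ge y\}$. Since $\int_l^u\psi'=0$, strict convexity gives $\psi'(l)+\psi'(u)>0$. As $\psi'(l)>0>\psi'(u)$,
$$2yM'(y)=\frac1{\psi'(l)}+\frac1{\psi'(u)}<0.$$
For any level $k\in(0,\max h_c)$, integration by layers now gives
$$
\int_{\{h_c\ge k\}}\{t-M(k)\}h_c\,dt=\int_k^{\max h_c}L(y)\{M(y)-M(k)\}\,dy<0,
$$
$$
\int_{\{h_c<k\}}\{t-M(k)\}h_c\,dt=\int_0^kL(y)\{M(y)-M(k)\}\,dy>0 .
$$
So the posterior mean of $T_1$ within any level interval is smaller than its overall posterior mean.

For $d>1$, each nondegenerate section of $A_c$ parallel to $e_1$ is such a level interval, so the same conclusion holds within $A_c$. By (3) and (11), this says that $m(c,c)<(1-\alpha)\phi(c)$ for all $c$. Lemma 3 gives $C(\tau)\ge C(0)$, and (4) gives $C(0)<1-\alpha$.

(b) Let $\alpha<1/2$ and $z=\bar\Phi^{-1}(\alpha)$, so that $z^2\sim2\log(1/\alpha)$ and $\phi(z)\sim\alpha z$. Put $b(c)=\phi(c)-m(c,c)$. Then $1-C(0)=\int b$, and the range $|c|>z$ contributes at most $2\alpha$. Therefore
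$$
\frac{1-C(0)}{\alpha z^2}=\int_{-1}^1\frac{b(-zs)}{\alpha z}\,ds+o(1). \tag{12}
$$
By Lemma 2, $0\le b(c)\le\phi(c^*)\le\phi(z)$. The integrand in (12) is thus bounded as $\alpha\to0$, and it suffices to find its pointwise limit.

Set $c=-zs$. If $s<0$, then $(c^*)^2\sim(1+s^2)z^2$, so $\phi(c^*)/\phi(z)\to0$ and the limit is $0$.

Let $0<s<1$ and $r=\sqrt{1-s^2}$. Then
$$
z^{-2}\psi(zy)\to-\tfrac12Q(y),\qquad Q(y)=y^2+\sigma^{-2}\{\min(0,\rho y+s)\}^2 .
$$
These functions and their limit are concave and differentiable, so both they and their derivatives converge locally uniformly. The equation $Q=1$ has two roots. One is $y_+=1$, with $Q'(y_+)=2$. The other is

- $y_-=-(\rho s+\sigma r)$, with $Q'(y_-)=-2r/\sigma$, if $s<\rho$;
- $y_-=-1$, with $Q'(y_-)=-2$, if $s\ge\rho$.

The bounds on $\psi''$ imply that, whenever $\psi'(u)\to-\infty$,
$$
\int_u^\infty h_c\sim\frac{h_c(u)}{|\psi'(u)|},\qquad 0\le\int_u^\infty(t-u)\,h_c\,dt\le\frac{h_c(u)}{\psi'(u)^2}, \tag{13}
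$$
and likewise for left tails.

For fixed $\gamma>0$, the endpoints of $\{h_c\ge e^{-\gamma z^2/2}\}$, divided by $z$, tend to the roots of $Q=\gamma$. By (13), the integral of $h_c$ outside this interval is $e^{-(\gamma+o(1))z^2/2}$. The integral outside $A_c=[l,u]$ is $\alpha\bar\Phi(c)\sim\alpha=e^{-(1+o(1))z^2/2}$. Comparing with $\gamma<1$ and $\gamma>1$ shows that $l/z\to y_-$ and $u/z\to y_+$.

Since $h_c(l)=h_c(u)$, (13) shows that the ratio of the left tail mass to the right tail mass tends to $\sigma/r$ if $s<\rho$, and to $1$ if $s\ge\rho$. By (11), $\rho\,b(c)$ is the integral of $t\,h_c(t)$ over the two tails. Using (13) again, $b(c)/(\alpha z)\to0$ for $s\ge\rho$, while for $s<\rho$,
$$
\frac{b(c)}{\alpha z}\to\frac{r\,y_++\sigma\,y_-}{\rho\,(r+\sigma)}=\frac{\rho r-\sigma s}{r+\sigma}>0 .
$$
Inserting these limits in (12) gives the result. The closed form follows on substituting $s=\sin x$. $\square$

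### 4.3. Credible sets which retain the classical bounds

The loss of coverage can be avoided without changing the prior. Part (a) below uses a spending function. Part (b) keeps the shape and centre of the unrestricted confidence set.

**Theorem 3.** *(a) Under Assumption 1 with $d=1$, let $F_T$ and $F_W$ be the cdfs of $T$ and $W$. Set*
$$l(c)=\max\{F_T^{-1}(\alpha/4),\ c+F_W^{-1}(\alpha/4)\},$$
*and define $u(c)$ through the spending function*
$$P(T>u(c)\mid V\ge c)=\alpha-P(T<l(c)\mid V\ge c).$$
*Then $\hat\eta+[l(c),u(c)]$ has credibility $1-\alpha$ and coverage at least $1-\frac{3\alpha}2$ for all $\tau\ge0$.*

*(b) Let $(V,T)=(Z_0,Z)/S$, where $(Z_0,Z)$ is centred normal with $Z_0\sim N(0,1)$ and $Z\sim N_d(0,I_d)$, and $S>0$ is independent of $(Z_0,Z)$. Define $r(c)$ by $P(\|T\|\le r(c)\mid V\ge c)=1-\alpha$. Then the credible set $\{\|T\|\le r(c(X))\}$ has coverage at least $\frac{1-\alpha}{1+\alpha}$, whatever the covariance between $Z_0$ and $Z$.*

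**Proof.** (a) Conditioning on $V\ge c$ makes $T=V+W$ stochastically larger, and forces $T\ge c+W$. Hence $P(T<l(c)\mid V\ge c)\le\alpha/4$, and $u(c)$ is well defined. For each fixed $c$,
$$P(T>u(c))\le P(T>u(c)\mid V\ge c)\le\alpha,$$
so $u(c)\ge F_T^{-1}(1-\alpha)$. Since $c(X)\le V$, non-coverage implies one of the events $T>F_T^{-1}(1-\alpha)$, $T<F_T^{-1}(\alpha/4)$ and $W<F_W^{-1}(\alpha/4)$. Their probabilities sum to $3\alpha/2$.

(b) Let $\beta=\frac{2\alpha}{1+\alpha}$, and choose $r_0$ so that $E=\{\|T\|>r_0\}$ has probability $\beta$. It suffices to show that $P(E\mid V\ge c)\ge\alpha$ for all $c$. For then $r(c)\ge r_0$, and the coverage is at least $1-\beta=\frac{1-\alpha}{1+\alpha}$.

Let $c\le0$ and $p=P(V<c)$. Central symmetry gives $P(E,V<c)\le\min(p,\beta/2)$, so
$$
P(E\mid V\ge c)\ge\frac{\beta-\min(p,\beta/2)}{1-p}\ge\frac{\beta/2}{1-\beta/2}=\alpha .
$$

Let $c>0$. Under a centred normal law, a symmetric convex set and a symmetric slab are nonnegatively correlated (Khatri, 1967; Šidák, 1967). So $\{\|T\|\le r_0\}$ and $\{|V|<c\}$ are nonnegatively correlated given $S$. Their conditional probabilities both increase with $S$, so they are also nonnegatively correlated unconditionally. Passing to complements and using symmetry,
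$$P(E\mid V\ge c)=P(E\mid |V|\ge c)\ge\beta>\alpha.\qquad\square$$

**Remark 2.** For $\eta=\tau$, the set in Theorem 3(b), intersected with $[0,\infty)$, is the interval of Roe and Woodroofe (2000) and Zhang and Woodroofe (2003). That interval thus has two natural extensions to other targets, one by highest density and one by centring. Only the second inherits its guarantee.

## 5. Examples

**(A) (normal means with one linear inequality)** Let $X\sim N_p(\theta,\Sigma)$ with $\Sigma$ known and positive definite, $\pi_H=1$, and $\tau=\ell'\theta\ge0$, where $\ell'\Sigma\ell=1$. Let $\eta=M\theta$, where $M$ has full row rank $d$ and $\ell'$ is not in its row space. Let $\rho<1$ be the multiple correlation between $\ell'X$ and $MX$.

If $\rho=0$, the HPD region is exact. Otherwise, regress $M(\theta-X)$ on $V=\ell'(\theta-X)$. The residual is a nonsingular normal vector independent of $V$, and an invertible linear transformation of $\eta$ produces Assumption 1. HPD regions are equivariant under such transformations. By Theorems 1 and 2, the minimal coverage occurs at $\ell'\theta=0$, and its infimum over all these problems is exactly $B_\phi(\alpha)$.

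This covers regression coefficients when the sign of another coefficient is known. If $\Sigma$ is known only up to a scale factor, Theorem 3(b) applies to the Studentized pivots under the usual right Haar prior.

**(B) (two ordered means)** In basic example (i) with independent components, $\rho^2=\Sigma_{11}/(\Sigma_{11}+\Sigma_{22})$. The bound $B_\phi(\alpha)$ is approached at $\theta_1=\theta_2$ as the measurement of $\theta_2$ becomes precise. At credibility $0.95$ the limiting coverage is about $0.76$, whereas it is $0.952$ if $\theta_2$ is known exactly. With equal variances, Theorem 2(b) applies with $K(1/\sqrt2)\approx0.168$.

**(C) (prediction with a lower bounded location parameter)** In basic example (ii), let $X$ and $Y$ be independent given $\theta$, with $f_0,f_1$ positive and log-concave. Take $V=\theta-X$, $W=Y-\theta$ and $T=Y-X$. The highest predictive density interval has coverage at least $B_g(\alpha)$, where $g(v)=f_0(-v)$. No larger bound holds for all such $f_1$.

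**(D) (prediction with a lower bounded scale parameter)** Let $X$ and $Y$ be independent Gamma, Weibull or Fisher variables with known shapes and common scale $\theta\ge1$, and let $\pi_H(\theta)=1/\theta$. Their logarithms have positive log-concave densities, generally not symmetric. So (C) applies to the highest predictive density interval for $\log Y$.

**(E) (a sum with one restricted term)** Let $X_i\sim f_i(x_i-\theta_i)$, $i=1,\dots,p$, with $p\ge2$, be independent with positive log-concave densities. Suppose that $\theta_1\ge0$ and $\eta=\sum_i\theta_i$. Take $V=\theta_1-X_1$ and $W=\sum_{i\ge2}(\theta_i-X_i)$. Theorem 1 gives a bound which depends on $f_1$ alone.

## 6. Concluding remarks

The classical coverage bounds for HPD intervals under a lower bound constraint depend on the target being exactly the restricted parameter. For the other targets considered here, the sharp guarantee is $B_g(\alpha)$, and it requires no symmetry. For symmetric pivots it is always weaker than $\frac{1-\alpha}{1+\alpha}$, although other credible sets from the same posterior recover the classical bounds.

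We have not determined the sharp HPD bound when the scale is unknown, since Student pivots satisfy neither part (b) nor part (c) of Assumption 1. The case of several simultaneous constraints is also not treated.
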